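\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\tp}{\tilde p}

\begin{document}

\title{Pathwise Optimality of Myopic Sensing\\ over Dependent Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user senses some of $n$ two-state channels in each slot and earns one unit for each sensed channel that is good. Ahmad, Liu, Javidi, Zhao and Krishnamachari proved that a myopic round robin policy maximizes the expected reward when the channels are independent, identical and positively correlated Markov chains. We show that neither independence nor stationarity is needed. It is enough that each joint transition be \emph{persistent}: it treats the channels alike, and among next states with the same number of good channels, those closer to the present state are at least as likely. This covers every sequence of primary arrivals and departures placed on randomly chosen channels, and so includes the Erlang loss system and mean-field interaction of any sign and strength. The optimality is also stronger. Round robin can be coupled with any competing policy so that its cumulative reward is never smaller at any time, even if the competitor knows the model and the entire future traffic load. The number of sensed channels is arbitrary and may vary with time. Conversely, every symmetric transition law that is not persistent gives a three-slot problem in which such a competitor beats round robin. An extension to channels whose bad state is only sometimes revealed yields an optimality theorem for first-in first-out caching.
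\end{abstract}

\section{Introduction}\label{sec:intro}

We study a transmitter that shares $n$ channels with other traffic and can try only a few of them at a time. Each channel is either good (state $1$) or bad (state $0$), and the transmitter learns the state only of the channels it tries. The question is how it should move among the channels when their states depend on one another.

We let the vector of channel states be a Markov chain on $\{0,1\}^n$, whose transition law may change from slot to slot and may itself be random and unknown. Opportunistic access was posed as a partially observable Markov decision process (POMDP) over such a joint chain by Zhao, Tong, Swami and Chen \cite{ZTSC}. The information state is a distribution on $2^n$ points. It does not factor over the channels, and sensing one channel changes the user's belief about all of them.

Dependence arises in the standard applications. In a trunked or cellular primary network, a call that takes one channel does not take another, so even the Erlang loss model has dependent channels. A fixed population of hopping interferers makes the channels negatively dependent. Bursts of demand and common shadowing make them positively dependent. In all these cases the load also drifts over time.

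We prove that one policy is optimal for a large class of such systems. It keeps the channels in a list, senses those at the front, and sends each channel found bad to the back. Our results are as follows.
\begin{enumerate}
\item If the transitions are persistent (Definition~\ref{def:pers}), this policy maximizes the expectation of every nondecreasing function of the cumulative reward path (Theorem~\ref{thm:main}). It can be coupled with any other policy so that it is never behind (Theorem~\ref{thm:coupling}). The competitor may know all the transition laws and the number of good channels at all times, past and future.
\item Among symmetric transition laws, persistence is necessary for this conclusion. If any other symmetric law is admitted, no single policy is optimal for the enlarged class (Theorem~\ref{thm:converse}).
\item With a fixed number of sensed channels, the policy remains optimal when a transmission on a bad channel sometimes succeeds (Theorem~\ref{thm:mask}).
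\end{enumerate}

For independent and identical channels, Zhao, Krishnamachari and Liu \cite{ZKL} found that the myopic policy has this round robin form, and proved it optimal for $n=2$. Ahmad et al.\ \cite{ALJZK} proved optimality for every $n$ under positive correlation. Ahmad and Liu \cite{AL} allowed any fixed number of sensed channels. These theorems for positively correlated channels concern expected reward and are special cases of Theorem~\ref{thm:main}. For correlated channels, Wang, Liu, Gomes and Krishnamachari \cite{WLGK} noted that the myopic policy had no performance guarantee, and turned to deep reinforcement learning.

The proof builds on two inequalities introduced in \cite{ALJZK}, one for exchanging neighbors in the list and one for rotating it. They were proved by a joint induction in \cite{AL}. In those papers they are statements about $n$ marginal probabilities, which here no longer determine the problem. We state them instead for each true configuration of the channels, and for an arbitrary utility. Separately, we show that under \emph{every} policy the joint posterior is ordered along a list that can be computed without the model. Persistence preserves both the inequalities and the order, and a rearrangement inequality joins the two.

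Section~\ref{sec:problem} sets up the model and Section~\ref{sec:policy} describes the policy. The main theorem is proved in Section~\ref{sec:optimal} and its converse in Section~\ref{sec:counter}. Sections~\ref{sec:mask} and \ref{sec:infinite} treat masked bad states and the infinite horizon. Related work is discussed in Section~\ref{sec:discussion}.

\section{Problem Formulation}\label{sec:problem}

Slots are indexed by $t=1,2,\ldots$, and $S(t)\in\{0,1\}^n$ is the vector of channel states. For $x\in\{0,1\}^n$, let $|x|$ be its number of ones. We call $n-|S(t)|$ the \emph{load}.

The system is governed by an \emph{environment} $\Env$, a random element with an arbitrary distribution. It specifies an initial law $\nu$ on $\{0,1\}^n$, transition matrices (kernels) $K_1,K_2,\ldots$ on $\{0,1\}^n$, and integers $m_1,m_2,\ldots\in\{0,\ldots,n\}$. Given $\Env$, the process $S$ is a Markov chain with $S(1)\sim\nu$ and $S(t+1)\sim K_t(S(t),\cdot)$. Unconditionally, $S$ need be neither Markov nor stationary. The user's actions do not affect it.

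In slot $t$ the user is told $m_t$, selects a set $A(t)$ of $m_t$ channels, and observes their states. The reward and the cumulative reward are
\[
R(t)=\sum_{i\in A(t)}S_i(t),\qquad N(t)=R(1)+\cdots+R(t),\qquad N(0)=0 .
\]
An admissible policy chooses $A(t)$ as a function of its past observations, an independent random seed, and the whole environment $\Env$. The policy that we prove optimal uses only its observations and the current $m_t$.

Fix a horizon $T$ and a function $u:\mathbb{Z}^T\to\mathbb{R}$ that is nondecreasing in each coordinate. The problem is
\[
\mbox{(P):}\qquad \max_\pi\ \E^\pi\big[u(N(1),\ldots,N(T))\big].
\]
The discounted reward with $0\le\beta\le1$ is of this form, because
\[
\sum_{t=1}^T\beta^{t-1}R(t)=\sum_{t=1}^{T-1}(\beta^{t-1}-\beta^t)N(t)+\beta^{T-1}N(T).
\]
Other choices of $u$ give risk-sensitive throughput, or the probability of meeting a whole schedule of delivery deadlines.

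For a permutation $\sigma$ of $\{1,\ldots,n\}$, write $\sigma x=(x_{\sigma(1)},\ldots,x_{\sigma(n)})$. Write $x^{ij}$ for $x$ with entries $i$ and $j$ exchanged, and $0^b$ and $1^b$ for runs of $b$ zeros and $b$ ones.

\begin{definition}\label{def:pers}
A kernel $K$ is \emph{symmetric} if $K(\sigma x,\sigma y)=K(x,y)$ for all $x,y,\sigma$. It is \emph{persistent} if it is symmetric and
\begin{equation}\label{eq:pers}
K(x,y)\ \ge\ K(x,y^{ij})\qquad\mbox{whenever } x_i=y_i=1 \mbox{ and } x_j=y_j=0 .
\end{equation}
\end{definition}

Thus, whatever the other channels do, a good channel and a bad channel are at least as likely to keep their states as to trade them. A symmetric kernel depends only on $|x|$, $|y|$ and the Hamming distance between $x$ and $y$. Condition \eqref{eq:pers} says that it is nonincreasing in that distance. It places no restriction on how the load evolves. This is the binary case of the ``decreasing in transposition'' property of Hollander, Proschan and Sethuraman \cite{HPS}.

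We also need an order on binary words. Write $x'\succeq x$ if $x'$ can be reached from $x$ by replacing adjacent entries $(0,1)$ with $(1,0)$ finitely many times. Equivalently, $|x'|=|x|$ and, for each $r$, the $r$th one of $x'$ comes no later than the $r$th one of $x$. (Move the first one into place, then the second, and so on.) In particular, a word goes up in this order if we move a $1$ toward the front, move a $0$ toward the back, or exchange a $0$ with a later $1$.

\begin{definition}
A function $f:\{0,1\}^n\to\mathbb{R}$ is \emph{sorted} if $x'\succeq x$ implies $f(x')\ge f(x)$. Equivalently,
\begin{equation}\label{eq:sorted}
f(x)\ \ge\ f(x^{ij})\qquad\mbox{whenever } i<j,\ x_i=1,\ x_j=0 ,
\end{equation}
and it suffices to check this for $j=i+1$.
\end{definition}

Every exchangeable probability law is sorted. So is every product law, including a known state, once the channels are numbered in decreasing order of their probability of being good.

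\section{Information States and the Myopic Policy}\label{sec:policy}

\subsection{Sorted Information States}

The first lemma is a case of the composition theorem of \cite{HPS}. We include the short proof. As usual, $(Kf)(x)=\sum_yK(x,y)f(y)$ and $(fK)(y)=\sum_xf(x)K(x,y)$.

\begin{lemma}\label{lem:comp}
If $K$ is persistent and $f$ is sorted, then $Kf$ and $fK$ are sorted. Products and mixtures of persistent kernels are persistent.
\end{lemma}

\begin{IEEEproof}
Let $x_i=1$ and $x_j=0$. Symmetry gives $K(x^{ij},y)=K(x,y^{ij})$. Pairing $y$ with $y^{ij}$, we obtain, for any $f$,
\begin{equation}\label{eq:comp}
(Kf)(x)-(Kf)(x^{ij})=\sum_{y:\,y_i=1,\,y_j=0}\big[K(x,y)-K(x,y^{ij})\big]\big[f(y)-f(y^{ij})\big].
\end{equation}
The first bracket is nonnegative by \eqref{eq:pers}. The second is nonnegative if $f$ is sorted and $i<j$, so $Kf$ is sorted. The transpose of $K$ is also invariant under permutations and satisfies \eqref{eq:pers}. Row sums played no role above, so $fK$ is sorted too.

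Let $K'$ be persistent and let $z_i=1$, $z_j=0$. For $f=K'(\cdot,z)$ the second bracket in \eqref{eq:comp} equals $K'(y,z)-K'(y,z^{ij})\ge0$. Since $KK'$ is symmetric, this gives $(KK')(x,z)\ge(KK')(x^{ij},z)=(KK')(x,z^{ij})$. The claim for mixtures is immediate.
\end{IEEEproof}

With any policy we associate a sequence of \emph{lists} $L_t$, which are orderings of the channels. Start with $L_1=(1,\ldots,n)$. The list $L_{t+1}$ consists of the channels found good in slot $t$, then those not sensed, then those found bad. Each group keeps the order it had in $L_t$. Let
\[
X(t)=L_tS(t)
\]
be the state read in list order. Let $\omega_t$ be the conditional law of $X(t)$ given $\Env$, the seed, and the observations before slot $t$. This is the information state.

\begin{lemma}\label{lem:belief}
If $\nu$ is sorted and every $K_t$ is persistent, then under every policy $\omega_t$ is sorted for all $t$.
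\end{lemma}

\begin{IEEEproof}
We have $\omega_1=\nu$. Suppose $\omega_t$ is sorted, and slot $t$ reveals $a$ good and $b$ bad channels. Let $\omega'$ be the conditional law of $L_{t+1}S(t)$ after this observation. It is supported on words $(1^a,y,0^b)$. The probability of such a word is proportional to the value of $\omega_t$ at the word that has the observed values in the sensed positions and $y$ in the others.

We check \eqref{eq:sorted} for $\omega'$. There is nothing to prove unless $\omega'(x^{ij})>0$. In that case $x^{ij}$ has a $0$ in position $i$ and a $1$ in position $j>i$, so $a<i<j\le n-b$. Both positions therefore hold unsensed channels. These appear in the same order in $L_t$, so the inequality follows from the one for $\omega_t$. Finally, $\omega_{t+1}=\omega'K_t$ by the symmetry of $K_t$, and Lemma~\ref{lem:comp} applies.
\end{IEEEproof}

\subsection{The Myopic Policy}

The \emph{round robin policy} $\pi^*$ senses the first $m_t$ channels of $L_t$. It leaves the good ones at the front and moves the bad ones to the back. For $m_t=1$ it stays on a channel until the first failure and then goes to the next one in a fixed cycle. This is the policy of \cite{ZKL,ALJZK,AL}, and for two channels it is Robbins' rule \cite{Robbins}.

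Summing \eqref{eq:sorted} over $x$ shows that, under a sorted law, an earlier position is at least as likely to be good as a later one. So under the hypotheses of Lemma~\ref{lem:belief}, $\pi^*$ maximizes the expected immediate reward in every slot. That is, it is a myopic policy, whatever the value of $\Env$.

\section{Optimality of the Myopic Policy under Persistent Transitions}\label{sec:optimal}

\begin{assumption}\label{ass}
Almost surely, $\nu$ is sorted and every $K_t$ is persistent.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every horizon $T$, every nondecreasing $u$ and every admissible policy $\pi$, almost surely
\[
\E^{\pi^*}\big[u(N(1),\ldots,N(T))\mid\Env\big]\ \ge\ \E^{\pi}\big[u(N(1),\ldots,N(T))\mid\Env\big].
\]
In particular, $\pi^*$ solves (P).
\end{theorem}

\subsection{Proof of the Theorem}

We fix the value of $\Env$ throughout. We first write down the value of round robin as a function of the \emph{true} state. The policy does not know this state. It serves only to evaluate the policy.

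A \emph{record} is an integer vector $c=(c_0,\ldots,c_{t-1})$, to be read as the cumulative rewards before slot $t$. Let $c\oplus r=(c_0,\ldots,c_{t-1},c_{t-1}+r)$. We say that $c'$ \emph{leads} $c$ if $c'\ge c$ coordinatewise and the last coordinate of $c'$ exceeds that of $c$ by at least $1$. In that case $c'\oplus r$ leads $c\oplus r$, and $c'\oplus(r-1)\ge c\oplus r$.

Let $\Phi_m(x)$ be the word obtained by moving the zeros among the first $m$ entries of $x$ to the end. Set $W_{T+1}(x;c)=u(c_1,\ldots,c_T)$, and for $t=T,\ldots,1$ define
\begin{align}
G_t(x;c)&=\sum_yK_t(x,y)\,W_{t+1}(y;c),\label{eq:G}\\
W_t(x;c)&=G_t\big(\Phi_{m_t}(x);\ c\oplus(x_1+\cdots+x_{m_t})\big).\label{eq:W}
\end{align}
Then $W_t(x;c)$ is the expected utility of round robin from slot $t$ on, given $X(t)=x$ and the record $c$.

Call a function $F(x;c)$ \emph{regular} if it has the following three properties.
\begin{itemize}
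\item[(R1)] $F(x;c)$ is nondecreasing in $c$.
\item[(R2)] $F(\cdot\,;c)$ is sorted for every $c$.
\item[(R3)] $F((a,v);c')\ge F((v,a);c)$ whenever $a\in\{0,1\}$, $v\in\{0,1\}^{n-1}$, and $c'$ leads $c$.
\end{itemize}
Property (R2) is the counterpart of Lemmas 4 and 5 of \cite{ALJZK}, and (R3) is the counterpart of Lemma 3 there.

Regularity implies that a lead of one unit pays for misplacing one bad channel. Precisely, suppose $x$ and $x'$ are each obtained from the same $v\in\{0,1\}^{n-1}$ by inserting a $0$ somewhere, and $c'$ leads $c$. Since $x'\succeq(0,v)$ and $(v,0)\succeq x$, a regular $F$ satisfies
\begin{equation}\label{eq:lead}
F(x';c')\ \ge\ F((0,v);c')\ \ge\ F((v,0);c)\ \ge\ F(x;c).
\end{equation}

The next two lemmas show that the steps \eqref{eq:G} and \eqref{eq:W} preserve regularity.

\begin{lemma}\label{lem:trans}
If $F$ is regular and $K$ is persistent, then $G(x;c)=\sum_yK(x,y)F(y;c)$ is regular.
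\end{lemma}

\begin{IEEEproof}
Property (R1) is clear, and (R2) follows from Lemma~\ref{lem:comp}. Let $\rho$ be the rotation $(v,a)\mapsto(a,v)$. If $c'$ leads $c$, then by symmetry
\[
G(\rho x;c')=\sum_yK(\rho x,\rho y)F(\rho y;c')\ \ge\ \sum_yK(x,y)F(y;c)=G(x;c),
\]
which is (R3).
\end{IEEEproof}

\begin{lemma}\label{lem:sense}
If $G$ is regular and $0\le m\le n$, then $W(x;c)=G(\Phi_m(x);c\oplus(x_1+\cdots+x_m))$ is regular.
\end{lemma}

\begin{IEEEproof}
The case $m=0$ and property (R1) are immediate. Let $m\ge1$, and note that $W$ is unchanged when the first $m$ entries of $x$ are permuted. Below, $p$ is a word of length $m-1$ at the front of the list, $b$ is the number of its entries that are sent to the back, and $\tp$ is what remains of it.

\emph{Property (R2).} Let $x$ have $(0,1)$ in positions $i,i+1$, and let $x'=x^{i,i+1}$. We must show $W(x';c)\ge W(x;c)$. If $i<m$, the two values are equal. If $i>m$, the rewards are equal and $\Phi_m(x')\succeq\Phi_m(x)$, so (R2) for $G$ applies.

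If $i=m$, write $x=(p,0,1,q)$ and $x'=(p,1,0,q)$. Then
\begin{equation}\label{eq:border}
\begin{aligned}
x'&\ \longmapsto\ (\tp,1,0,q,0^{b}) &&\mbox{with reward } m-b,\\
x&\ \longmapsto\ (\tp,1,q,0^{b+1}) &&\mbox{with reward } m-b-1.
\end{aligned}
\end{equation}
Both words arise from $(\tp,1,q,0^b)$ by inserting a $0$, and $c\oplus(m-b)$ leads $c\oplus(m-b-1)$. Inequality \eqref{eq:lead} for $G$ gives the claim.

\emph{Property (R3).} Let $c'$ lead $c$. If $a=1$, then $(1,v)\succeq(v,1)$, and the claim follows from (R1) and (R2) for $W$.

If $a=0$, write $v=(p,w)$, where $w$ has length $n-m$. Permuting the first $m$ entries gives $W((0,v);c')=W((p,0,w);c')$. Write $(w,0)=(e,q)$ with $e\in\{0,1\}$, so that $(v,0)=(p,e,q)$. Then
\begin{equation}\label{eq:rotate}
\begin{aligned}
(p,0,w)&\ \longmapsto\ (\tp,w,0^{b+1})=(\tp,e,q,0^b) &&\mbox{with reward } m-b-1,\\
(p,1,q)&\ \longmapsto\ (\tp,1,q,0^b) &&\mbox{with reward } m-b,\\
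(p,0,q)&\ \longmapsto\ (\tp,q,0^{b+1}) &&\mbox{with reward } m-b-1.
\end{aligned}
\end{equation}
If $e=1$, compare the first two lines. The words coincide and $c'\oplus(m-b-1)\ge c\oplus(m-b)$, so (R1) for $G$ applies. If $e=0$, compare the first and third lines. The rewards are equal, so the lead is kept. Both words arise from $(\tp,q,0^b)$ by inserting a $0$, so \eqref{eq:lead} for $G$ applies.
\end{IEEEproof}

The last lemma compares actions. For a set $O$ of positions, let $\sigma_O$ be the permutation that lists $O$ in increasing order and then its complement in increasing order.

\begin{lemma}\label{lem:rearr}
Let $\omega$ and $f$ be sorted, and put $J(O)=\sum_x\omega(x)f(\sigma_Ox)$. Suppose that $O=\{o_1<\cdots<o_\ell\}$ and $O'=\{o'_1<\cdots<o'_\ell\}$ satisfy $o'_r\le o_r$ for all $r$. Then $J(O')\ge J(O)$. In particular,
\[
J(O)\le J(\{1,\ldots,\ell\})=\sum_x\omega(x)f(x).
\]
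\end{lemma}

\begin{IEEEproof}
We can pass from $O$ to $O'$ by steps that replace an element $j$ with $i=j-1$, where $i$ is not in the current set. It suffices to treat one step. Since $i$ and $j$ are consecutive, $\sigma_{O'}$ is $\sigma_O$ with the values $i$ and $j$ exchanged. Hence $\sigma_{O'}x=\sigma_O(x^{ij})$, and
\[
J(O')-J(O)=\sum_{x:\,x_i=1,\,x_j=0}\big[\omega(x)-\omega(x^{ij})\big]\big[f(\sigma_{O'}x)-f(\sigma_Ox)\big].
\]
The first bracket is nonnegative because $i<j$. The second is nonnegative because $\sigma_{O'}x$ is obtained from $\sigma_Ox$ by exchanging a $0$ among the first $\ell$ entries with a later $1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The function $W_{T+1}$ is regular, since it is nondecreasing in $c$ and does not depend on $x$. By Lemmas~\ref{lem:trans} and \ref{lem:sense}, every $W_t$ is regular.

Take any policy $\pi$ and condition on its seed, so that it is deterministic. Let $\mathcal H_t$ be its history before slot $t$, and let $C(t)=(N(0),\ldots,N(t-1))$. Let $O$ be the set of positions in $L_t$ of the channels it senses in slot $t$. Both $O$ and $C(t)$ are determined by $\mathcal H_t$.

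By the definition of the lists, $L_{t+1}S(t)=\Phi_{m_t}(\sigma_OX(t))$. The reward is the sum of the first $m_t$ entries of $\sigma_OX(t)$. Given $S(1),\ldots,S(t)$, the word $X(t+1)$ has law $K_t(L_{t+1}S(t),\cdot)$, by symmetry. Therefore
\begin{align*}
\E\big[W_{t+1}(X(t+1);C(t+1))\mid\mathcal H_t\big]
&=\sum_x\omega_t(x)\,W_t(\sigma_Ox;C(t))\\
&\le\sum_x\omega_t(x)\,W_t(x;C(t))
=\E\big[W_t(X(t);C(t))\mid\mathcal H_t\big].
\end{align*}
The inequality is Lemma~\ref{lem:rearr}, which applies by Lemma~\ref{lem:belief} and (R2). Taking expectations for $t=1,\ldots,T$ gives
\[
\E^\pi\big[u(N(1),\ldots,N(T))\big]\ \le\ \sum_x\nu(x)\,W_1(x;0).
\]
Under $\pi^*$ the permutation $\sigma_O$ is always the identity, so equality holds.
\end{IEEEproof}

\subsection{Systems Covered by the Theorem}

Call a change from $x$ to $y$ \emph{one-directional} if $y\ge x$ or $y\le x$ coordinatewise.

\begin{prop}\label{prop:ex}
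The following kernels are persistent.
\begin{itemize}
\item[(a)] The kernel of $n$ independent two-state chains with common transition probabilities $p_{ab}$, where $p_{11}\ge p_{01}$.
\item[(b)] Every symmetric kernel that makes only one-directional changes.
\item[(c)] The kernel $e^{\tau Q}$ for any $\tau\ge0$, where $Q$ is a permutation-invariant generator each of whose jumps is one-directional or exchanges one good channel with one bad channel.
\end{itemize}
\end{prop}

\begin{IEEEproof}
In (a), the difference between the two sides of \eqref{eq:pers} is a nonnegative multiple of $p_{11}p_{00}-p_{10}p_{01}=p_{11}-p_{01}$. In (b), the right side of \eqref{eq:pers} is zero.

In (c), let $P=I+Q/\Lambda$, where $\Lambda>0$ is at least twice the largest total jump rate. The right side of \eqref{eq:pers} for $P$ vanishes unless $y=x$. In that case $P(x,x)\ge\frac12\ge P(x,x^{ij})$. So $P$ is persistent. Since $e^{\tau Q}$ is a Poisson mixture of powers of $P$, Lemma~\ref{lem:comp} completes the proof.
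\end{IEEEproof}

Part (a) recovers the theorems of \cite{ALJZK,AL} for $p_{11}\ge p_{01}$, and allows the two parameters to be unknown and to vary arbitrarily with time. Part (c) allows batch arrivals, batch departures and primary users that hop between channels, at rates that depend on the load in any way.

\begin{cor}\label{cor:load}
Under Assumption~\ref{ass}, $\pi^*$ remains optimal among policies that are told the entire sequence $|S(1)|,|S(2)|,\ldots$ in advance.
\end{cor}

\begin{IEEEproof}
By symmetry, $\lambda_t(k,l)=\sum_{|y|=l}K_t(x,y)$ is the same for all $x$ with $|x|=k$. Given $\Env$, we may therefore generate $S$ in two stages. First generate $k_t=|S(t)|$ as a Markov chain with kernels $\lambda_t$. Then draw $S(1)$ from $\nu$ conditioned on $|x|=k_1$, and use the kernels
\[
K'_t(x,y)=K_t(x,y)\,\mathbf 1\{|y|=k_{t+1}\}/\lambda_t(k_t,k_{t+1}),\qquad |x|=k_t .
\]
For $|x|\ne k_t$, put $K'_t(x,y)=\mathbf 1\{y=x\}$. The new initial law is sorted and each $K'_t$ is persistent. So Assumption~\ref{ass} holds for the larger environment $(\Env,k_1,k_2,\ldots)$.
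\end{IEEEproof}

\begin{cor}\label{cor:trace}
Fix any sequence of primary arrival and departure times, with finitely many between consecutive slots. Each arrival occupies a uniformly chosen good channel, if there is one. Each departure frees a uniformly chosen bad channel, if there is one. If the initial law is sorted, then $\pi^*$ solves (P), even among policies that know the whole sequence.
\end{cor}

\begin{IEEEproof}
Each event acts by a kernel of type (b), and each $K_t$ is a product of these.
\end{IEEEproof}

The sequence may be random, provided the hypotheses hold conditionally on it. One example is the Erlang loss system with random channel assignment and exponential holding times, fed by an arbitrary exogenous arrival process. Another is any continuous-time chain in which each channel flips at a rate that depends only on its own state and the load. This includes the Engset model, and the contact, voter and Ising (Glauber) dynamics on the complete graph.

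\section{The Case of Non-Persistent Transitions}\label{sec:counter}

We now keep symmetry and drop \eqref{eq:pers}. We first show that any violation of \eqref{eq:pers} destroys Corollary~\ref{cor:load}, already for expected reward. We then show that positive correlation of each separate channel is no substitute for \eqref{eq:pers}.

\subsection{Necessity of Persistence}

Let $K^\circ$ be the kernel of independent channels with $0<p_{01}<p_{11}<1$.

\begin{theorem}\label{thm:converse}
Let $K$ be symmetric and not persistent. There are a known initial state $(1^k,0^{n-k})$ and numbers $m_1,m_2,m_3$ with the following property, when $K_2$ is the identity and policies are told the load. No policy that maximizes both $\E N(2)$ and $\E N(3)$ for $K_1=K^\circ$ maximizes $\E N(3)$ for $K_1=K$. In particular, $\pi^*$ does not maximize $\E N(3)$ for $K_1=K$.
\end{theorem}

\begin{IEEEproof}
Take $x,y,i,j$ that violate \eqref{eq:pers}. Let $k=|x|$ and $l=|y|$, and let $r+1$ be the number of ones that $x$ and $y$ have in common. Then
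\[
1\le k,l\le n-1,\qquad 0\le r\le k-1,\qquad 1\le l-r\le n-k .
\]
By symmetry we may take $x=(1^k,0^{n-k})$. Let $\kappa(s)$ be the common value of $K_1(x,y')$ over words $y'$ that have $l$ ones, $s$ of them in the first $k$ positions. For $K_1=K$ we have $\kappa(r+1)<\kappa(r)$. For $K_1=K^\circ$ we have $\kappa(r+1)>\kappa(r)>0$. Set $S(1)=x$ and $(m_1,m_2,m_3)=(0,k-1,r+1)$.

Suppose slot $2$ senses all of the first $k$ channels except one, say $i_0$. Let $D$ be the event that $|S(2)|=l$ and that the good sensed channels form a specified set of size $r$. This event has positive probability under both kernels, since $\kappa(r)>0$. For any $j_0>k$, counting the states in $D$ in which exactly one of $i_0,j_0$ is good gives
\begin{equation}\label{eq:conv}
\Pr(D,\,S_{i_0}(2)=1)-\Pr(D,\,S_{j_0}(2)=1)=\binom{n-k-1}{l-r-1}\big[\kappa(r+1)-\kappa(r)\big].
\end{equation}
The binomial coefficient is positive.

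Let $\pi$ maximize $\E N(2)$ and $\E N(3)$ for $K^\circ$. That kernel has positive entries and satisfies \eqref{eq:pers} strictly. So, given $|S(2)|=l$, each of the first $k$ channels is strictly more likely to be good than each of the others. Hence $\pi$ senses $k-1$ of the first $k$ channels in slot $2$ when $|S(2)|=l$.

In slot $3$, $\pi$ must maximize its immediate reward, and $S(3)=S(2)$. On the event $D$, equation \eqref{eq:conv} shows that it must sense the $r$ channels known to be good, together with $i_0$.

All entries of $K^\circ$ are positive, so $\pi$ also acts in this way almost surely when $K_1=K$. But now \eqref{eq:conv} is negative. Sensing $j_0$ in place of $i_0$ on $D$ strictly increases $\E N(3)$. The last assertion of the theorem follows from Corollary~\ref{cor:load} for $K^\circ$.
\end{IEEEproof}

\subsection{A Counterexample with Positively Correlated Channels}

\begin{ex}
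Let $n\ge9$, $m_t=1$ and $T=2n-1$. The load is not revealed. Initially channel $1$ is good, and exactly one of the others, chosen uniformly, is bad. This law is sorted. Between slots $n-1$ and $n$, all channels flip together with probability $1/3$. Nothing else ever changes. The kernels are symmetric, and each channel is by itself a Markov chain with $p_{11}-p_{01}\ge1/3$ at every step.

Every myopic policy senses channel $1$ in slots $1,\ldots,n$. If the flip occurs, it fails in slot $n$ and then searches $n-1$ channels for the only good one. Its expected number of failures is
\[
\frac13\Big(1+\frac{n-2}{2}\Big)=\frac n6 .
\]
Another policy tries channels $2,3,\ldots$ until it finds the bad one, and then uses channel $1$. If it fails in slot $n$, it moves to the channel it found. Its expected number of failures is $1+\frac13=\frac43$. The myopic policy thus has $n/8$ times as many failures.
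\end{ex}

\section{Masked Bad States}\label{sec:mask}

In Gilbert's original channel model \cite{Gilbert}, the bad state causes an error only with some probability, so a success does not reveal the state. We model this by a \emph{mask} $Z(t)\in\{0,1\}^n$. A transmission on channel $i$ fails if and only if $S_i(t)=Z_i(t)=0$. The user observes which of its transmissions fail, and $R(t)$ counts those that succeed.

Given $\Env$, the masks are independent of one another, of $S$ and of the seed. Each has an exchangeable law, which may depend on $t$ and $\Env$. Round robin now moves the channels that fail to the back, and keeps the order of all the others.

\begin{theorem}\label{thm:mask}
If Assumption~\ref{ass} holds and $m_t=m$ for all $t$, then the conclusion of Theorem~\ref{thm:main} holds in the masked model.
\end{theorem}

\begin{IEEEproof}
Fix $\Env$ and assume $m\ge1$. For $z\in\{0,1\}^m$, say that position $i\le m$ fails if $x_i=z_i=0$. Let $b(x,z)$ count the failed positions, and let $\Psi(x,z)$ move their entries to the end. Keep \eqref{eq:G}, and replace \eqref{eq:W} with
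\[
W_t(x;c)=\E_z\,G_t\big(\Psi(x,z);\ c\oplus(m-b(x,z))\big),
\]
where $z$ has the law of any $m$ distinct coordinates of $Z(t)$. The value of round robin is again $\sum_x\nu(x)W_1(x;0)$.

\emph{Step 1: each $W_t$ is regular and is invariant under permutations of its first $m$ entries.} This is true of $W_{T+1}$. If it is true of $W_{t+1}$, it is true of $G_t$, by Lemma~\ref{lem:trans} and symmetry. Permuting the first $m$ entries of $x$ and of $z$ in the same way preserves $b(x,z)$ and the law of $z$. It only permutes the first $m-b(x,z)$ entries of $\Psi(x,z)$. This proves the invariance of $W_t$.

For regularity we follow the proof of Lemma~\ref{lem:sense}. Property (R1), the cases $i\ne m$ of (R2), and the reductions in (R3) are unchanged. For the two remaining comparisons, use the same $z$ on both sides. Let $b$ count the failed entries of $p$, and let $\tp$ be what remains of $p$. If $z_m=0$, then \eqref{eq:border} and \eqref{eq:rotate} hold as written, with the same conclusions.

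If $z_m=1$, position $m$ does not fail and both sides earn $m-b$. For (R2) the new words satisfy $(\tp,1,0,q,0^b)\succeq(\tp,0,1,q,0^b)$. For (R3) they are $(\tp,0,w,0^b)$ and $(\tp,w,0^{b+1})$, and the lead is kept, so \eqref{eq:lead} applies. Averaging over $z$ completes Step 1.

\emph{Step 2: comparison with any policy.} After each slot, tell the competitor which of its channels were masked. It then learns the true states of the unmasked ones, and nothing from the masked ones. Define its lists as in Section~\ref{sec:policy}, treating masked channels as not sensed. Since the masks are independent of the states, Lemma~\ref{lem:belief} still holds.

Suppose that, with record $c$, it selects positions $o_1<\cdots<o_m$ of $L_t$. Let $I$ be the set of indices $r$ for which the channel in position $o_r$ is unmasked, and put $O(I)=\{o_r:r\in I\}$. Given the history, $I$ is independent of $X(t)$, and its law does not depend on the selection. Define
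\[
f_\ell(x)=G_t\big(\Phi_\ell(x);\ c\oplus(m-\ell+x_1+\cdots+x_\ell)\big).
\]
Shifting the last coordinate of the record by a constant preserves regularity, so $f_\ell$ is sorted by Lemma~\ref{lem:sense}. Since $o_r\ge r$, Lemma~\ref{lem:rearr} gives
\begin{align*}
\E\big[W_{t+1}(X(t+1);C(t+1))\mid\mathcal H_t\big]
&=\E_I\sum_x\omega_t(x)f_{|I|}(\sigma_{O(I)}x)\\
&\le\E_I\sum_x\omega_t(x)f_{|I|}(\sigma_Ix)=\sum_x\omega_t(x)W_t(x;c).
\end{align*}
For the last equality, let $z$ be the mask that vanishes exactly on $I$. The words $\Phi_{|I|}(\sigma_Ix)$ and $\Psi(x,z)$ come with the same reward. They differ only in the order of their first $m-b(x,z)$ entries, which does not affect $G_t$. Taking expectations for $t=1,\ldots,T$ bounds the competitor's value by $\sum_x\nu(x)W_1(x;0)$.
\end{IEEEproof}

The theorem also applies to caching, with state $0$ meaning that a page is currently active.

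\begin{cor}\label{cor:fifo}
A cache holds $n-m$ of $n$ pages, where $1\le m<n$, and page activity satisfies Assumption~\ref{ass}. In each slot a page is drawn uniformly and independently, and it is requested if it is active. Start first-in first-out (FIFO) replacement with pages $m+1,\ldots,n$, oldest first. Among policies that observe misses but not hits, FIFO minimizes the expectation of every nondecreasing function of the cumulative miss counts over any finite horizon. The competitor may know $\Env$ and may reload its cache for free in every slot.
\end{cor}

\begin{IEEEproof}
Let the selected channels be the $m$ pages outside the cache, and let $Z(t)$ vanish only at the drawn page. A failure is then a miss. Round robin makes the missed page the newest in the cache and evicts the oldest, which is FIFO.
\end{IEEEproof}

\section{Infinite Horizon}\label{sec:infinite}

Because one policy is optimal for all $T$ and all $u$, the infinite horizon requires no ergodicity assumption. We use Strassen's theorem \cite{Strassen,KKO} in the following form. Let $Y,Y'$ be finitely supported random vectors in $\mathbb{Z}^T$ with $\E u(Y)\le\E u(Y')$ for every nondecreasing $u$. Then they have a coupling in which $Y\le Y'$ almost surely.

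\begin{theorem}\label{thm:coupling}
Under the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:mask}, let $\pi$ be any admissible policy. The cumulative rewards $N^*$ of $\pi^*$ and $N^\pi$ of $\pi$ can be coupled so that
\[
\Pr\big(N^*(t)\ge N^\pi(t)\ \mbox{ for all } t\ge1\big)=1 .
\]
This holds for their unconditional laws, and for their conditional laws given almost any value of $\Env$.
\end{theorem}

\begin{IEEEproof}
The argument is the same in both cases. The paths lie in the compact space $\prod_{t\ge1}\{0,\ldots,nt\}$, so the couplings of their laws form a weakly compact set. Let $\mathcal C_T$ consist of the couplings in which the inequality holds almost surely for $t\le T$. It is closed, since this event depends on finitely many discrete coordinates.

Strassen's theorem gives an ordered coupling of the first $T$ coordinates. Extending each path by its conditional law shows that $\mathcal C_T$ is nonempty. The sets $\mathcal C_T$ decrease with $T$, so by compactness they have a common element.
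\end{IEEEproof}

By the proof of Corollary~\ref{cor:load}, the two coupled runs can share the environment and the whole load sequence. They need not agree on which channels are good.

It follows that $\pi^*$ maximizes the infinite horizon discounted reward, which equals $(1-\beta)\sum_t\beta^{t-1}\E N(t)$ for $\beta<1$. It also maximizes both the lower and the upper limit of $\E N(T)/T$. For each file size, it minimizes the delivery time in the stochastic order.

Finally, let $m_t=1$ and $n\ge2$, and suppose the user must leave a channel after each failure. Then it makes at least $t-N(t)$ channel changes by slot $t+1$, with equality for $\pi^*$. So round robin also minimizes the number of changes, and among such policies it stays optimal under any constant nonnegative switching cost.

\section{Discussion and Related Work}\label{sec:discussion}

With independent channels the problem is a restless bandit \cite{Whittle}. The theorem of \cite{ALJZK} has been extended within that setting, under various conditions, to sensing errors \cite{LZK,LWZ}, to channels with more than two states \cite{OT}, and to users who sense more channels than they can use \cite{LLA}. A survey is given in \cite{NM}. Recent work on learning the myopic policy under unknown dynamics also assumes independent arms \cite{BGGC}. Our results do not subsume these extensions. In particular, a mask hides a bad state, whereas the false alarms of \cite{LZK,LWZ} hide a good one.

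For dependent channels that change with time, the closest exact result we know is that of Wang et al.\ \cite{WLGK}. There, groups of channels become good in a known cyclic order from a known start, so that the user can track the state exactly. In the systems treated here the state generally remains hidden.

For dependent arms that do not change with time, Feldman \cite{Feldman} and Rodman \cite{Rodman} proved myopic play optimal when exactly one arm is the better one. Nouiehed and Ross \cite{NR} raised the question of optimality in the stochastic order for that model. Stochastic optimality of a simple rule in a symmetric system is also familiar from polling \cite{LNT}. In paging, Angelopoulos and Schweitzer \cite{AS} proved a distributional optimality theorem for least-recently-used replacement under a model of locality. Their algorithms see every request, while those in Corollary~\ref{cor:fifo} see only misses.

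Two restrictions remain. The kernels must treat all channels alike, which excludes correlation that decays with distance in frequency. Also, given the environment, a channel's present state must summarize its past. So the load may have arbitrarily long memory, but general holding times for individual calls are not covered.

\section{Conclusion}\label{sec:conclusion}

The optimality of myopic sensing depends on symmetry and persistence, and does not require independent channels. Under these two conditions, round robin maximizes the whole cumulative reward path in the stochastic order, for any number of sensed channels and any evolution of the load. It needs no knowledge of the model, and neither that knowledge nor a perfect forecast of the load can improve on it. Among symmetric transition laws, persistence is exactly the condition under which this holds.

\end{document}
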